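# A Short Proof of the Risk Bound for Wavelet Shrinkage in Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the regression model

$$y_i=f(t_i)+\sigma(t_i)z_i$$

with independent standard Gaussian $z_i$ and known, bounded variances. Gao (1997) showed that orthogonal wavelet shrinkage has risk $O(n^{-2s/(2s+1)}\log n)$ over Besov bodies, by appealing to the white noise theory of Donoho and Johnstone. We prove this from first principles for $0<p,q\le\infty$ and $s>\max(0,1/p-1/2)$. The proof consists of a two-case bound on the error in one coefficient and a geometric series. It treats hard, soft, firm and garrote shrinkage together, with universal or minimax thresholds. We also show that $L_2$ consistency of a variance estimate does not by itself preserve the rate, and we give a condition that does.

**Key Words and Phrases:** Besov Body; Heteroscedasticity; Minimax Threshold; Oracle Inequality; Wavelet Shrinkage.

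## 1 Introduction

Let $n=2^J$ and $t_i=(i-1)/n$, and let the data be

$$y_i=f_i+\sigma_i z_i,\qquad i=1,\dots,n, \tag{1}$$

where $f_i=f(t_i)$, $\sigma_i=\sigma(t_i)>0$, and the $z_i$ are independent $N(0,1)$. An estimate of $\mathbf f=(f_1,\dots,f_n)'$ is judged by

$$R(\hat f,f)=\frac1n\sum_{i=1}^nE(\hat f_i-f_i)^2. \tag{2}$$

The main theorem of Gao (1997, Theorem 1) says that wavelet shrinkage keeps its white noise rate in this model, provided each threshold is scaled by the standard deviation of its coefficient. Gao's proof is a reduction to Donoho and Johnstone (1994, 1998).

The standard complete route to such a rate goes through an oracle inequality at the threshold in use. Donoho and Johnstone (1994) treated soft and hard shrinkage separately, and Johnstone and Silverman (1997) allowed correlated coefficients with unequal variances. The firm and garrote rules were analysed by Gao and Bruce (1997) and Gao (1998). Antoniadis and Fan (2001) covered a class of penalized rules. She (2009, Theorem 4.4) covered the rules lying between soft and hard shrinkage, by reducing to those two. The delicate step on this route is to control how the risk of one coefficient grows as its mean leaves zero. This is done with exact risk formulas, derivatives of the risk, or Stein's identity.

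We show that this step can be omitted. A coefficient smaller than one standard deviation is set to zero unless the standardized noise exceeds $\lambda-1$, where $\lambda$ is the threshold. At the universal threshold, giving away this one unit changes a remainder of order $n^{-1}\sqrt{\log n}$ into $n^{-1+o(1)}$, which is still negligible. Minimax thresholds need no analysis of their own, because by definition they do at least as well as $1+\sqrt{2\log n}$.

The ingredients have precedents. The pointwise bound on the error of a shrinkage rule appears in Johnstone and Silverman (2004). Separating small from large coefficients is familiar from Donoho et al. (1996) and Cohen et al. (2001), where the risk is split into four terms and the threshold constant is taken sufficiently large. Lemma 2 below is the classical bound on the ideal risk, due to Donoho and Johnstone. Our contribution is the shortcut just described.

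Section 2 states the theorem, Section 3 considers estimated variances, and Section 4 discusses what the shortcut gains and loses. The whole proof of the main theorem is in Section 5.1, and it uses no cited result.

## 2 Wavelet Shrinkage Estimates

### 2.1 WaveShrink Procedure

By a *shrinkage function* with threshold $\lambda>0$ we mean a measurable function $\delta_\lambda$ such that

$$\delta_\lambda(x)\text{ lies between }0\text{ and }x,\qquad \delta_\lambda(x)=0\ \text{ if }|x|\le\lambda,\qquad |\delta_\lambda(x)-x|\le\lambda. \tag{3}$$

The four rules in Gao (1997) are odd and vanish on $[-\lambda,\lambda]$. For $x>\lambda$ they subtract the following amounts from $x$:

| hard | soft | garrote | firm (with $\lambda_2>\lambda$) |
|---|---|---|---|
| $0$ | $\lambda$ | $\lambda^2/x$ | $\lambda(\lambda_2-x)_+/(\lambda_2-\lambda)$ |

Each amount lies in $[0,\lambda]$, so all four rules satisfy (3).

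Let $H=(h_{i\ell})$ be an orthogonal wavelet transform matrix, and put

$$\mathbf w=H\mathbf y,\qquad \boldsymbol\theta=H\mathbf f,\qquad \eta_i^2=\sum_{\ell=1}^nh_{i\ell}^2\sigma_\ell^2. \tag{4}$$

Then $w_i\sim N(\theta_i,\eta_i^2)$. The WaveShrink estimate is

$$\hat{\mathbf f}=H'\hat{\mathbf w},\qquad \hat w_i=\eta_i\,\delta_\lambda(w_i/\eta_i). \tag{5}$$

There are $2^{j_0}$ smooth coefficients, with $j_0$ fixed. The others are detail coefficients, also written $\theta_{jk}$ with $j_0\le j<J$ and $0\le k<2^j$.

### 2.2 Global Risk of WaveShrink

For $Z\sim N(0,1)$, write

$$R_\lambda(\theta)=E\{\delta_\lambda(\theta+Z)-\theta\}^2,\qquad \Lambda_n(\lambda)=\sup_\theta\frac{R_\lambda(\theta)}{n^{-1}+\min(\theta^2,1)}. \tag{6}$$

A *minimax threshold* is one that minimizes $\Lambda_n$ (Donoho and Johnstone, 1994; Bruce and Gao, 1996). For the firm rule, the minimum is over both $\lambda$ and $\lambda_2$.

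The Besov body of smoothness $s$ is

$$\Theta^s_{p,q}(C)=\Big\{(x_{jk}):\ \sum_j\Big(2^{j(s+1/2-1/p)}\Big(\sum_k|x_{jk}|^p\Big)^{1/p}\Big)^q\le C^q\Big\}, \tag{7}$$

with suprema in place of sums when $p$ or $q$ is infinite. We write $f\in B^s_{p,q}(C)$ when the normalized detail coefficients $n^{-1/2}\theta_{jk}$ belong to this body. The smooth coefficients are unrestricted. Unless stated otherwise,

$$0<p,q\le\infty,\qquad s>\max(0,\,1/p-1/2),\qquad \alpha=\frac{2s}{2s+1}<1.$$

**Lemma 1** *For every shrinkage function with $\lambda\ge1$ and every $\theta$,*

$$R_\lambda(\theta)\le(1+\lambda)^2\min(\theta^2,1)+\lambda e^{-(\lambda-1)^2/2}.$$

**Lemma 2** *If $(x_{jk})\in\Theta^s_{p,q}(M)$, then $\sum_{j,k}\min(x_{jk}^2,1)\le c\,M^{2/(2s+1)}$, where $c$ depends only on $s$ and $p$.*

These two lemmas give Gao's theorem.

**Theorem 1** *In model (1), let $\hat f$ be the estimate (5), with $H$ orthogonal and $\delta_\lambda$ satisfying (3). Put $A_n=\min_i\sigma_i>0$ and $B_n=\max_i\sigma_i$. For every $\lambda$,*

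$$\frac{A_n^2}{n}\sum_{i=1}^nR_\lambda(\theta_i/\eta_i)\ \le\ R(\hat f,f)\ \le\ \frac{B_n^2}{n}\sum_{i=1}^nR_\lambda(\theta_i/\eta_i). \tag{8}$$

*Suppose also that $B_n\le C_1$ for all $n$, and that either*

*(a) $\kappa\log n\le\lambda^2\le\kappa'\log n$ for constants $\kappa'\ge\kappa>2\alpha$, or*

*(b) $\lambda$ is a minimax threshold.*

*Then, for $0<p,q\le\infty$, $s>\max(0,1/p-1/2)$ and $C>0$,*

$$\sup_{f\in B^s_{p,q}(C)}R(\hat f,f)=O\Big(\frac{\log n}{n^{2s/(2s+1)}}\Big). \tag{9}$$

For every $s$, case (a) includes the universal threshold $\sqrt{2\log n}$ and the threshold $2\sqrt{\log n}$ that Gao also uses. Gao assumes a uniform lower bound on the variances, which is not needed here.

### 2.3 Scope of the Theorem

Gao leaves the normalization and the range of $(s,p,q)$ implicit. The following remarks explain our conventions and play no part in the proof. For the negative statements, take $\sigma\equiv1$. By (3), $R_\lambda(1)\ge P(Z\le-1)>0.15$. So if $m$ of the $\theta_{jk}$ equal $1$, the risk is at least $0.15\,m/n$.

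**Remark 1:** Gao prints the weight in (7) as $2^{js}$. For $p\le2$ and any $s>0$, that body lies in $\Theta^s_{2,\infty}(C)$, so Theorem 1 covers it. If that constraint is put on the unnormalized $\theta_{jk}$, it implies $f\in B^s_{\infty,\infty}(C)$, and Theorem 1 covers every $p$. In the remaining case, with normalized coefficients and $p>2$, the standard weight in (7) must be intended. The weight $2^{js}$ would allow a whole level of $m\asymp\min(n,n^{1/(2s+2/p)})$ ones, contradicting (9).

**Remark 2:** Our range of $s$ is the usual one, in which Besov balls are precompact in $L_2$. If $0<s<1/p-1/2$, the finest level can hold $m\asymp n^{1-sp}$ ones. Since then $sp<\alpha$, the bound (9) fails.

**Remark 3:** Like Gao, we impose smoothness through the coefficients $H\mathbf f$. Section 5.3 shows that (9) also holds over balls of the Besov function space, if $s>1/p$ and the wavelet is compactly supported with more than $s$ vanishing moments.

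## 3 WaveShrink with Unknown Variances

Given estimates $\hat\sigma_\ell>0$, define $\hat\eta_i$ as in (4). Let $\tilde f$ be the estimate (5) with $\hat\eta_i$ in place of $\eta_i$. Theorem 2 of Gao (1997) asserts that the rate (9) persists whenever $\hat\sigma$ is $L_2$ consistent. That hypothesis is too weak.

To see this, take $f=0$, $\sigma\equiv1$ and $\lambda$ as in (a). Start with any $L_2$ consistent estimate, and replace it by the constant $1/n$ on an independent event of probability $1/\log n$. It remains $L_2$ consistent. On that event $|\hat w_i-w_i|\le\lambda/n$, so $\hat w_i^2\ge w_i^2/2-\lambda^2/n^2$. Hence

$$R(\tilde f,0)\ge\frac1{\log n}\Big(\frac12-\frac{\lambda^2}{n^2}\Big),$$

which is incompatible with (9).

The rate does survive if serious underestimation is rare. The estimates $\hat\sigma_\ell$ may depend on the data in any way.

**Theorem 2** *Let $H$, $\delta_\lambda$, $s$, $p$, $q$ be as in Theorem 1, and let $0<C_0\le\sigma_\ell\le C_1$. Fix $\gamma\in(0,1]$ and suppose that $\gamma\lambda$ satisfies (a). Suppose that, uniformly over $f$ in a subset of $B^s_{p,q}(C)$,*

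$$\max_\ell E\hat\sigma_\ell^2=O(1),\qquad P(\hat\sigma_\ell<\gamma\sigma_\ell\text{ for some }\ell)=O(n^{-\alpha}).$$

*Then $R(\tilde f,f)=O(n^{-\alpha}\log n)$ uniformly over that subset.*

For $\lambda=2\sqrt{\log n}$ one may take $\gamma=1/\sqrt2$. We do not claim that Gao's running median estimate of $\sigma$ meets these conditions.

## 4 Conclusions and Discussions

The rate for known variances follows from the three properties in (3) and the marginal laws of the coefficients. No risk function has to be computed or differentiated, and no rule needs its own argument.

The price is a larger remainder than in the oracle inequalities of Donoho and Johnstone (1994) and She (2009), which does not affect (9). We have aimed only at Gao's rate. Finer bounds, with a smaller power of the logarithm, are known for white noise (Donoho et al., 1995).

## 5 Technical Details

### 5.1 Proof of Theorem 1

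**Proof of Lemma 1.** Let $D=\delta_\lambda(\theta+Z)-\theta$.

If $|\theta|\ge1$, use $|D|\le\lambda+|Z|$, which gives $ED^2\le(1+\lambda)^2$.

If $|\theta|<1$, note that $D$ lies between $-\theta$ and $Z$, and that $D=-\theta$ unless $|Z|>\lambda-1$. Therefore

$$D^2\le\theta^2+Z^2\,\mathbf 1\{|Z|>\lambda-1\}.$$

Take expectations, and use the Gaussian tail bound

$$E\,Z^2\mathbf 1\{|Z|>u\}=\sqrt{2/\pi}\;ue^{-u^2/2}+P(|Z|>u)\le(u+1)e^{-u^2/2}\qquad(u\ge0)$$

with $u=\lambda-1$. ∎

**Proof of Lemma 2.** Put $N=M^{2/(2s+1)}$, $r=\min(p,2)$ and $a=r(s+1/2)$. The condition on $s$ says that $a>1$. By (7), the $p$-th power mean of the numbers $|x_{jk}|$ at level $j$ is at most $(N/2^j)^{s+1/2}$. Since $r\le p$, so is their $r$-th power mean. As $\min(x^2,1)\le\min(1,|x|^r)$,

$$\sum_{j,k}\min(x_{jk}^2,1)\le\sum_{2^j\le N}2^j+\sum_{2^j>N}2^j\Big(\frac N{2^j}\Big)^a\le2N+\frac{N}{1-2^{1-a}}.\qquad∎$$

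**Proof of the theorem.** Since $H$ is orthogonal and $w_i/\eta_i\sim N(\theta_i/\eta_i,1)$,

$$R(\hat f,f)=\frac1n\sum_{i=1}^n\eta_i^2R_\lambda(\theta_i/\eta_i).$$

The rows of $H$ are unit vectors, so (4) gives $A_n\le\eta_i\le B_n$. This proves (8).

Next we check that, for all $\theta$,

$$R_\lambda(\theta)\le L_n\{\min(\theta^2,1)+n^{-\alpha}\}\qquad\text{with }L_n=O(\log n). \tag{10}$$

In case (a) this follows from Lemma 1, whose last term is at most $n^{-\kappa/2+o(1)}=o(n^{-\alpha})$. In case (b), apply Lemma 1 at $\lambda^\circ=1+\sqrt{2\log n}$, where the last term equals $\lambda^\circ/n$. It gives $\Lambda_n(\lambda)\le\Lambda_n(\lambda^\circ)\le(1+\lambda^\circ)^2$, and (10) follows from (6).

Because $\eta_i\le C_1$, the bound (10) yields

$$R(\hat f,f)\le C_1^2L_n\Big\{\frac1n\sum_{i=1}^n\min\Big(\frac{\theta_i^2}{C_1^2},1\Big)+n^{-\alpha}\Big\}. \tag{11}$$

The smooth coefficients contribute at most $2^{j_0}$ to the sum. By Lemma 2 with $M=C\sqrt n/C_1$, the detail coefficients contribute $O(n^{1/(2s+1)})=O(n^{1-\alpha})$. This proves (9). ∎

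If the smooth coefficients are left unshrunk, they add at most $2^{j_0}C_1^2/n$ to the risk, so (9) still holds.

### 5.2 Proof of Theorem 2

Fix $i$, and put

$$\theta=\theta_i/\eta_i,\qquad Z=(w_i-\theta_i)/\eta_i,\qquad D=(\hat w_i-\theta_i)/\eta_i.$$

For each outcome, the rule applied to $\theta+Z$ satisfies (3) with threshold $\tau=\lambda\hat\eta_i/\eta_i$. Let $\mu=\gamma\lambda$, which is at least $1$ for large $n$. By (4) and the hypotheses, $E\tau^2=O(\log n)$ and $P(\tau<\mu)=O(n^{-\alpha})$, uniformly in $i$ and $f$.

The two bounds on $D$ in the proof of Lemma 1 hold outcome by outcome, so they apply to this random threshold. For $|\theta|\ge1$, we get $ED^2\le2E\tau^2+2$. For $|\theta|<1$,

$$D^2\le\theta^2+Z^2\mathbf 1\{|Z|>\tau-1\}\le\theta^2+Z^2\mathbf 1\{|Z|>\mu-1\}+\mu^2\mathbf 1\{\tau<\mu\}.$$

The last two terms have expectation $O(n^{-\alpha}\log n)$. Thus $ED^2$ satisfies the bound (10), and the proof ends as before. ∎

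### 5.3 Sampled Functions

We justify Remark 3. Let $1/p<s<d$, with $d$ an integer. Let $f$ be a member of the function space $B^s_{p,q}(\mathbb R)$, taken continuous, with quasi-norm $\|f\|$. Define

$$\operatorname{osc}(x,t)=\inf_{\deg P<d}\ \sup_{|v-x|\le t}|f(v)-P(v)|,$$

the infimum being over polynomials. The description of Besov spaces by local polynomial approximation (Triebel, 1992, Theorem 3.5.1) gives

$$\|\operatorname{osc}(\cdot,t)\|_{L_p(\mathbb R)}\le c\,t^s\|f\|,\qquad 0<t\le1/2.$$

Assume there is a constant $K$ such that, at each level $j$, all but $K$ of the rows $(j,k)$ of $H$ have two properties. They annihilate sampled polynomials of degree less than $d$, and they are supported on grid points within $K2^{-j}$ of $k2^{-j}$. This holds for the periodized transform of a compactly supported wavelet with $d$ vanishing moments, where the exceptions are the rows that wrap around. Count also as exceptional the boundedly many rows with $(K+1)2^{-j}>1/2$.

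Every other row is a unit vector with at most $(2K+1)n2^{-j}$ nonzero entries. Subtracting a polynomial from $f$ and applying the Cauchy–Schwarz inequality gives

$$n^{-1/2}|\theta_{jk}|\le\sqrt{2K+1}\;2^{-j/2}\operatorname{osc}\big(x,(K+1)2^{-j}\big)\qquad\text{for }k2^{-j}\le x<(k+1)2^{-j}.$$

Taking $L_p$ norms in $x$ shows that these normalized coefficients lie in $\Theta^s_{p,\infty}(c'\|f\|)$, so Lemma 2 applies to them. The exceptional rows add only $O(\log n)$ to the sum in (11). Hence (9) holds uniformly over $\|f\|\le C$. ∎

## References

Antoniadis, A. and Fan, J. (2001). Regularization of wavelet approximations. *Journal of the American Statistical Association*, 96:939–967.

Bruce, A. G. and Gao, H.-Y. (1996). Understanding WaveShrink: variance and bias estimation. *Biometrika*, 83:727–745.

Cohen, A., DeVore, R., Kerkyacharian, G., and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Applied and Computational Harmonic Analysis*, 11:167–191.

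Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *The Annals of Statistics*, 26:879–921.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1995). Wavelet shrinkage: asymptopia? *Journal of the Royal Statistical Society, Series B*, 57:301–369.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996). Density estimation by wavelet thresholding. *The Annals of Statistics*, 24:508–539.

Gao, H.-Y. (1997). Wavelet shrinkage estimates for heteroscedastic regression models. Technical report, MathSoft, Inc., Seattle.

Gao, H.-Y. (1998). Wavelet shrinkage denoising using the non-negative garrote. *Journal of Computational and Graphical Statistics*, 7:469–488.

Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. *Statistica Sinica*, 7:855–874.

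Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *Journal of the Royal Statistical Society, Series B*, 59:319–351.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *The Annals of Statistics*, 32:1594–1649.

She, Y. (2009). Thresholding-based iterative selection procedures for model selection and shrinkage. *Electronic Journal of Statistics*, 3:384–415. arXiv:0812.5061.

Triebel, H. (1992). *Theory of Function Spaces II*. Birkhäuser, Basel.
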